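\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Entanglement-assisted capacities of compound quantum channels with adversarial memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berta, Gharibyan and Walter determined the entanglement-assisted capacity of a compound quantum channel, where one unknown member of a set $\Pi$ acts independently on every input. We show that their formula remains valid when an adaptive adversary with unbounded quantum memory changes the channel from use to use, subject only to its time average lying in $\Pi$. With feedback, the capacity in this model is the infimum of the capacities of the members of $\Pi$. In particular, this settles the feedback capacity of infinite compounds, which they left open. Both results hold for every set of channels with fixed finite-dimensional input and output. Both capacities are attained by explicit codes whose blocklength and circuit size are polynomial in these dimensions and in the inverse gap to capacity.
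\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{classical} channel need not be known in order to be used. If a memoryless channel is only promised to lie in a given set, the best rate is the mutual information, minimized over the set and then maximized over the input~\cite{BBT}. For quantum channels with free entanglement, the capacity of a known channel is $Q_E(\cN)=\frac12\max_\rho I(\rho,\cN)$, where $I(\rho,\cN)$ is the mutual information between the output and a reference that purifies the input~\cite{BSST}. Berta, Gharibyan and Walter~\cite{BGW} proved that an arbitrary set $\Pi$ of channels between finite-dimensional systems $A$ and $B$ has compound capacity
\begin{equation}\label{eq:plain}
Q_E(\Pi)=\frac12\max_\rho\inf_{\cN\in\Pi}I(\rho,\cN).
\end{equation}
For finite $\Pi$ they also found the capacity with feedback,
\begin{equation}\label{eq:feedback}
Q_{E,F}(\Pi)=\inf_{\cN\in\Pi}Q_E(\cN),
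\end{equation}
and they asked whether this extends to infinite sets. In both results the noise is independent and identically distributed (IID), and the proofs give no efficient decoder.

In this paper we remove these restrictions. We let an adversary produce the noise one use at a time. It may keep the environment of every earlier use in a quantum memory, and it may listen to the feedback. We assume only that the \emph{time average} of the channels it applies lies in $\Pi$, which need not be convex, closed or finite. We prove that the capacities are still given by \eqref{eq:plain} and~\eqref{eq:feedback}. For large blocklength $n$, our codes are within $n^{-\gamma}$ of capacity, have error at most $2^{-\sqrt n}$, and are encoded and decoded with $\poly(n)$ gates. Here $\gamma>0$ is a small absolute constant.

\paragraph*{Prior work}
Formula~\eqref{eq:plain} was found independently in~\cite{BJK}, which also treats arbitrarily varying channels. One-shot bounds and other universal codes are given in~\cite{AJW,WMT}. Quantum jammers whose state is fixed before the transmission are treated in~\cite{Belzig,CYB}, and forgetful channels with memory in~\cite{KW}. Recent work shows that many protocols tolerate almost-IID resources~\cite{GDDL,YBD,RGLEL}. Closest to our analysis of non-IID noise is that of Bergh and LaRacuente~\cite{BL}, who characterize the permutation-closed classes of sources on which tasks such as state merging can be performed universally.

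For classical channels, Lomnitz and Feder showed with random codes that the empirical mutual information is achievable~\cite{LF11}, and that feedback achieves the capacity of the time-averaged channel~\cite{LF13}. Theorems~\ref{thm:individual} and~\ref{thm:feedback} below are quantum and computationally efficient counterparts of their results at fixed rate. Efficient codes against classical additive adversaries are due to Guruswami and Smith~\cite{GS}. For known quantum channels of special form, efficient capacity-achieving decoders appear in~\cite{RDR,Renes,MPPR}. For the universal quantum protocols of~\cite{RGLEL}, efficient decoding is left open.

\paragraph*{Techniques}
We first build a universal code for IID noise from polar codes~\cite{Arikan,WG} and the staircase of Hassani and Urbanke~\cite{HU}. We then symmetrize it, as in the robustification method of Ahlswede~\cite{Ahlswede} and the postselection technique~\cite{CKR}. The key step is an operator inequality which says that a decoding error and a favorable outcome of tomography essentially exclude each other. It holds on every state, so it still applies when the adversary and the sender adapt to each other. With feedback, the input is chosen by online learning, an idea we take from~\cite{LF13}.

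\section{Overview of results}\label{sec:results}

We take $A$ and $B$ to consist of qubits. This loses no generality: one can enlarge $B$, and enlarge $A$ by precomposing every use with a fixed channel that acts as the identity on $A$. Neither \eqref{eq:plain} nor \eqref{eq:feedback} changes.

A \emph{process} has a memory $E$, which may be any separable Hilbert space and is initially uncorrelated with the users. At time $t$ it applies an instrument $\{\cM_t^{y|h}\}_y$ from $AE$ to $BE$ with countably many outcomes. The instrument may depend on the history $h$, which lists the earlier outcomes and all classical feedback sent so far. The channels that the process can apply at this step form the set
\[
\mathcal C_t(h)=\Big\{\sum\nolimits_y\tr_E\cM_t^{y|h}(\,\cdot\otimes\mu)\;:\;\mu\text{ a state on }E\Big\}.
\]
We call it a \emph{$\Pi$-process} of length $n$ if, along every sequence of histories $h_1,\dots,h_n$,
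\begin{equation}\label{eq:promise}
\frac1n\sum_{t=1}^n\cN_t\in\Pi\qquad\text{for all }\cN_t\in\mathcal C_t(h_t).
\end{equation}
Examples are $\cN^{\otimes n}$ with $\cN\in\Pi$, and every product of channels whose average lies in $\Pi$. If $\Pi=\{\mathcal T_{AS\to B}(\,\cdot\otimes\sigma)\}_\sigma$, then every jammer that controls the inputs $S$ defines a $\Pi$-process. This is so even if it entangles these inputs with each other and with the environments of earlier uses.

As in~\cite{BGW}, the users share a maximally entangled state of any dimension. A code of rate $R$ transmits half of a further maximally entangled state, of local dimension at least $2^{nR}$. Its \emph{error} is one minus the fidelity with which that state is reproduced. We write $\widetilde Q_E(\Pi)$ for the supremum of the rates at which the worst error over all $\Pi$-processes can be made to vanish as $n\to\infty$. A code is \emph{efficient} if a classical algorithm, given the parameters of the code, outputs its encoding and decoding circuits in time $\poly(n)$.

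The three theorems below hold with absolute constants $\gamma>0$ and $n_0$, under the standing assumptions
\begin{equation}\label{eq:standing}
n\ge n_0,\qquad d_Ad_B\le n^\gamma,\qquad 0\le R\le\log d_A.
\end{equation}

\paragraph{Uninformed users and informed receiver}
Let $\widetilde Q_{E,IR}$ be the capacity when the decoder may depend on the process.

\begin{theorem}\label{thm:main}
For every state $\rho$ on $A$ there is an efficient code of rate $R$, depending only on $n$, $R$, $\rho$ and the dimensions, with the following property. If $\frac12I(\rho,\cN)\ge R+n^{-\gamma}$ for all $\cN\in\Pi$, then its error is at most $2^{-\sqrt n}$ on every $\Pi$-process. Moreover, for every nonempty $\Pi$,
\[
\widetilde Q_E(\Pi)=\widetilde Q_{E,IR}(\Pi)=\frac12\max_\rho\inf_{\cN\in\Pi}I(\rho,\cN).
\]
\end{theorem}

The same code has a guarantee on channels that are not even causal. Its channel input has marginal $\tilde\rho^{\otimes n}$, where $\tilde\rho$ is a rounding of $\rho$. Let $\phi_{A'A}$ be the purification of $\tilde\rho$ specified in Section~\ref{sec:notation}. Given a channel $\cM$, measure a random Pauli observable on each pair $A'B$ of $\cM(\phi^{\otimes n})$, and let $\hat\omega_{A'B}$ be the resulting empirical state, also defined there.

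\begin{theorem}\label{thm:individual}
On every channel $\cM_{A^n\to B^n}$, the code of Theorem~\ref{thm:main} has error at most
\[
\Pr\big[\tfrac12I(A':B)_{\hat\omega}<R+n^{-\gamma}\big]+2^{-\sqrt n}.
\]
\end{theorem}

The probability on the right carries no prefactor. The code therefore works however slowly the empirical state concentrates.

\paragraph{Feedback}
Let $\widetilde Q_{E,F}$ be the capacity with free feedback from the receiver to the sender.

\begin{theorem}\label{thm:feedback}
There is an efficient code of rate $R$, depending only on $n$, $R$ and the dimensions and using at most $\sqrt n$ bits of feedback, with the following property. If $Q_E(\cN)\ge R+n^{-\gamma}$ for all $\cN\in\Pi$, then its error is at most $2^{-\sqrt n}$ on every $\Pi$-process. Moreover, for every nonempty $\Pi$, finite or not,
\[
\widetilde Q_{E,F}(\Pi)=Q_{E,F}(\Pi)=\inf_{\cN\in\Pi}Q_E(\cN).
\]
\end{theorem}

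An initial estimation phase cannot achieve this, because the early uses need not resemble the later ones. We instead revise the input many times, and use a code for which only the total mutual information matters.

\paragraph{Application}
Consider any family of memory channels $\mathcal T^i_{AE_i\to BE_i}$. Let $\mathcal T_k^{i,\mu}$ be the channel from $A^k$ to $B^k$ given by $k$ successive uses, with initial memory $\mu$ and with the final memory discarded. A code must work for all $i$ and $\mu$.

\begin{corollary}\label{cor:memory}
The entanglement-assisted quantum capacity of this family is
\[
\lim_{k\to\infty}a_k=\sup_k a_k,\qquad a_k=\frac1{2k}\max_{\rho_{A^k}}\inf_{i,\mu}I(\rho,\mathcal T_k^{i,\mu}).
\]
\end{corollary}

This regularized formula is a quantum analogue of the theorem of Lapidoth and Telatar~\cite{LT}. It needs neither a finite memory nor the forgetfulness assumed in the coding theorems of~\cite{KW}.

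\paragraph{Classical communication}
Teleportation turns a code for $2k$ bits into a code for $k$ qubits with the same average error, and superdense coding does the reverse. The classical capacities are thus twice the quantum ones, and we construct only codes for classical messages.

\section{Notation}\label{sec:notation}

Logarithms are binary, $\tau$ denotes a maximally mixed state, and $D=d_Ad_B$. Let $s$ be the power of two with $4n^\gamma\le s<8n^\gamma$, and put $\ell=4\log s$ and $\eps=n^{-1/8}$. Only finitely many polynomials in $s$ occur below, and none depends on $\gamma$. We choose $\gamma$ so small, and then $n_0$ so large, that each of them is at most $n^{0.01}$ and that $s$ exceeds any required constant.

\subsection{Entropies}

The function $I(\rho,\cN)\in[0,2\log d_A]$ is concave in $\rho$ and convex in $\cN$. States on $A'B$ at trace distance $\delta\le1/2$ have mutual informations within $O(\delta\log(D/\delta))$; see~\cite{Wilde} for these facts. Hence a change of $O(s^{-3})$ in the joint state, in the input, or in the channel (in diamond norm) changes the mutual information by $o(1/s)$. For inputs this uses purifications at distance $O(s^{-3/2})$. We refer to this as \emph{continuity}.

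A state $\rho=\sum_xp(x)U\ket x\!\bra xU^\dagger$ is \emph{admissible} if the $p(x)$ are positive multiples of $2^{-\ell}=s^{-4}$ and $U$ is a circuit described by $\poly(s)$ bits. Every state can be rounded in time $\poly(s)$ to an admissible one at distance $O(s^{-3})$. We purify an admissible state by $\ket\phi=\sum_x\sqrt{p(x)}\ket x_{A'}U\ket x_A$. Every state on $A'B$ with marginal $\phi_{A'}$ equals $\cN(\phi)$ for some channel $\cN$.

\subsection{Tomography}

To \emph{sample} a system of qubits of dimension $d$, measure a uniformly random Pauli string $\Sigma$ and record $X=\pm d\,\Sigma$ according to the outcome. The expectation of $X$ is the state of the system. Suppose that $k$ systems arrive in turn, and that system $t$ is in the state $\omega_t$ conditioned on the past. Sample each independently with probability $q$, and put $X_t=0$ otherwise. Then
\begin{equation}\label{eq:azuma}
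\Pr\Big[\Big\|\frac1k\sum_{t}(X_t/q-\omega_t)\Big\|_1>\delta\Big]\le2d^2\exp\Big(-\frac{kq^2\delta^2}{2d^6}\Big).
\end{equation}
Indeed, $|\tr\Sigma X_t|\le d^2$, so the Azuma--Hoeffding inequality applies to each Pauli coefficient, and $\|Z\|_1\le d\max_\Sigma|\tr\Sigma Z|$. For $q=1$ we write $\hat X=\frac1k\sum_tX_t$. The \emph{empirical state} $\hat\omega$ is a state closest to $\hat X$ in trace norm, chosen as a function of $\hat X$. It satisfies $\|\hat\omega-\omega\|_1\le2\|\hat X-\omega\|_1$ for every state $\omega$.

\subsection{Polar blocks}

Let $W$ be a classical-quantum channel with alphabet $\FF_2^\ell$ and an output of $\log d$ qubits. Let $\chi(W)$ be its Holevo information for uniform inputs, and let $m$ be a power of two. A \emph{block} encodes $u\in\FF_2^{\ell m}$ into $m$ letters as follows. Split $u$ into $\ell$ consecutive strings of length $m$, apply Ar\i kan's transform~\cite{Arikan} to each, and form the $j$th letter from the $j$th bits. For uniform $u$, let $e_i(W)$ be the least error probability in guessing $u_i$ from $u_1,\dots,u_{i-1}$ and the $m$ outputs.

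\begin{lemma}\label{lem:polar}
There is an absolute constant $\gamma_1\in(0,1]$ such that, for all $m$ above an absolute constant, at least $m(\chi(W)-\ell m^{-\gamma_1})$ indices satisfy $e_i(W)\le2^{-m^{\gamma_1}}$.
\end{lemma}

\begin{lemma}\label{lem:test}
Given the matrices $W(v)$, the bits $u_1,\dots,u_{i-1}$ and $\eta>0$, one can construct in time $\poly(2^\ell,d,m,1/\eta)$ a circuit that guesses $u_i$ from the outputs. Its error, averaged over $u$, is at most $9e_i(W)+\eta$.
\end{lemma}

These two tools concern a single known channel. We need them in a stronger form than the subexponential blocklength bound of~\cite{HR} and the pure-state decoder of~\cite{Renes} provide, so we prove them in the Appendix.

\section{Uninformed users and informed receiver}

\subsection{Coding theorem for IID epochs}

We allow several epochs with different inputs and channels, since feedback will require this.

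\begin{proposition}\label{prop:iid}
Let $J\le s^{14}$, $n^{0.98}\le b\le n/J$ and $0\le r\le\ell$. There is an efficient entanglement-assisted code for at least $Jbr$ bits, consisting of $J$ epochs of $b$ channel uses, with the following properties.
\begin{enumerate}
\item[(a)] The encoder of epoch $j$ is given an admissible state $\rho_j$, but not the states of other epochs. It acts on ebits of its own, controlled by the message and by shared random bits. For every value of these controls, the channel input has marginal $\rho_j^{\otimes b}$. The decoder acts at the end and is given all $\rho_j$.
\item[(b)] If epoch $j$ passes through $\cN_j^{\otimes b}$ and $\frac1J\sum_jI(\rho_j,\cN_j)\ge r+1/s$, then every message has error probability at most $2^{-n^{0.9}}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Modulation.} We split the channel into an amplitude part and a phase part, as in~\cite{RDR}. Fix an epoch, drop its index, and absorb $U$ into $\cN$. Following Gallager~\cite{Gallager}, choose $g:\FF_2^\ell\to\{0,\dots,d_A-1\}$ that maps the uniform distribution to $p$. We read the values of $g$ as $\ell$-bit strings.

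For $v\in(\FF_2^\ell)^k$ let $\iota(v)=(g(v),v^\uparrow)$, where $g$ acts letterwise and $v^\uparrow$ is $v$ stably sorted by the values of $g$. This map is injective, and it and its inverse are computable in polynomial time. Hence $\ket v\mapsto\ket{\iota(v)}$ has a circuit of polynomial size.

To \emph{modulate} two strings $c,z\in(\FF_2^\ell)^k$, the users take $k\ell$ ebits, in the state $2^{-k\ell/2}\sum_y\ket y\ket y$. The sender adds $c$ to her half, applies $\iota$, and discards the sorted string. She applies the phase $(-1)^{z\cdot x}$ to the remaining string $\ket x$ and sends it. The input marginal is $\rho^{\otimes k}$ for all $c$ and $z$.

Suppose that the receiver copies $y$ into a fresh register. The copy and the channel outputs are then in the state $\bigotimes_tW^{\rm a}(c_t)$, whatever $z$ is, where for a single letter $v$
\[
W^{\rm a}(v)=2^{-\ell}\sum_{y\in\FF_2^\ell}\ket y\!\bra y\otimes\cN\big(\ket{g(y+v)}\!\bra{g(y+v)}\big).
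\]
Suppose instead that he knows $c$. He can add it to his half, apply $\iota$, and discard his sorted string. Before the discarding, the phases and the channel, the joint state is $\sum_x\sqrt{p^k(x)}\ket x\ket x\ket{\Gamma_x}$. Here $\Gamma_x$ is maximally entangled on the preimage under $g$ of the sorted version of $x$. These vectors coincide for strings of equal type and are orthogonal otherwise. Discarding them dephases the type, which is the same as applying common random phases $\theta\in[0,2\pi)^{d_A}$ at all sites. The receiver therefore holds $\EE_\theta\bigotimes_tW^{\rm p}_\theta(z_t)$, where
\[
W^{\rm p}_\theta(v)=U_{\theta,v}\,\cN(\phi)\,U_{\theta,v}^\dagger,\qquad U_{\theta,v}=\sum_xe^{i\theta_x}(-1)^{v\cdot x}\ket x\!\bra x_{A'}.
\]
Let $X$ denote the dephased system $A'$ of $\cN(\phi)$. Then $\chi(W^{\rm a})=H(B)-H(B|X)$ and $\chi(W^{\rm p}_\theta)=H(XB)-H(A'B)$, so
\begin{equation}\label{eq:split}
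\chi(W^{\rm a})+\chi(W^{\rm p}_\theta)=I(\rho,\cN).
\end{equation}

\emph{Step 2: Segments.} Let $m$ be the least power of two with $m^{\gamma_1}\ge s^3$. The integer $n_p=\poly(s)$ is fixed below. Let $w$ be the least number of the form $2\cdot3^j$ with $w\ge2s^2n_p$, so that $\FF_{2^w}$ has the explicit modulus $x^w+x^{w/2}+1$. Put $\eta=(s^{18}\ell mw)^{-2}$.

A \emph{segment} consists of two modulations. In the first, each of $c$ and $z$ contains $w$ blocks. These are followed by $n_p$ training positions, where $c_t=0$ and $z_t$ takes every value equally often. The second modulation has only $n_p$ training positions, with the roles of $c$ and $z$ exchanged. We collect the $i$th input bits of the $w$ blocks of $c$ into a \emph{symbol} in $\FF_{2^w}$, and do the same for $z$. A segment thus carries $2\ell m$ symbols, those of $c$ first, in $wm+2n_p$ channel uses.

We construct a sequential decoder which, told the true earlier symbols, outputs either the next symbol or an erasure. We claim that there is a set $\cG$, depending only on $\rho$ and $\cN$, with
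\begin{equation}\label{eq:good}
|\cG|\ge m\big(I(\rho,\cN)-s^{-2}\big)
\end{equation}
and the following property. For uniform symbols, except with probability $s^{-17}$, the decoder makes no error and erases no symbol in $\cG$.

The decoder first treats $W=W^{\rm a}$. Once told $c$, it treats $W=W^{\rm p}_\theta$, which we analyze conditioned on $\theta$. In both cases the output dimension $d$ is at most $s^5$. Put $\overline W(v)=(W(v)+2\tau/m)/(1+2/m)$. Let $\cG$ consist of the indices of the two parts with $e_i(\overline W)\le2^{-m^{\gamma_1}}$. This set does not depend on $\theta$, which only rotates the outputs. Lemma~\ref{lem:polar}, \eqref{eq:split} and the continuity of entropy give~\eqref{eq:good}.

By \eqref{eq:azuma}, for suitable $n_p=\poly(s)$ the training positions yield Hermitian estimates $W'(v)$ of unit trace with $\|W'(v)-W(v)\|\le1/(md)$ for all $v$, except with probability $s^{-18}$. Then $\widetilde W(v)=(W'(v)+\tau/m)/(1+1/m)$ is a state, and
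\[
W(v)\le(1+1/m)\widetilde W(v),\qquad\widetilde W(v)\le(1+1/m)\overline W(v).
\]
(If some $\widetilde W(v)$ is not a state, the decoder erases everything.) On a block, each inequality costs a factor at most $3$ in the error of any test. For $i\in\cG$, the test that Lemma~\ref{lem:test} builds for $\widetilde W$ therefore has error at most $27\cdot2^{-m^{\gamma_1}}+\eta\le2\eta$ on $\widetilde W$.

The decoder simulates $\widetilde W$ and estimates the error of every test to within $\eta$. With $\poly(s)$ trials this fails with probability at most $s^{-18}$. It keeps the indices with estimate at most $3\eta$ and erases the others. Every index in $\cG$ is kept. Every kept test has error at most $4\eta$ on $\widetilde W$, hence at most $12\eta$ on $W$.

Each test is run on fresh ancillas, its answer is measured, and its circuit is then reversed, including the copying of $y$. This is a projective measurement. For projectors $P_j$ and a unit vector $\psi$ we have
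\[
\|\psi-P_k\cdots P_1\psi\|\le\sum_j\|(1-P_j)\psi\|.
\]
Apply this to the correct answers of the at most $\ell mw$ tests of one part, on a purification of the state. Averaged over the symbols, the right side is at most $\ell mw\sqrt{12\eta}\le4s^{-18}$. So the probability that all answers are correct and a given later event occurs is at least the probability of that event without the tests, minus $8s^{-18}$. In particular, we may analyze the phase part as if the amplitude tests had not been made. The total failure probability is at most $20s^{-18}\le s^{-17}$, which proves the claim.

\emph{Step 3: Staircase.} The sender does not know how the good symbols are distributed over the parts and epochs. We deal with this by adapting the construction of~\cite{HU}. A \emph{row} consists of one segment from each epoch and has $K=2J\ell m$ symbols. Under the hypothesis of (b), all rows have the same good set, of size at least $Jm(r+1/s-s^{-2})$. A row fails with probability at most $\beta=s^{-3}$.

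Put $T_1=s^2K$ and $T_2=\lfloor b/(T_1(wm+2n_p))\rfloor\ge n^{0.96}$. Take rows indexed by $(t_1,t_2)\in[T_1]\times[T_2]$, and fill the unused positions of epoch $j$ with $\rho_j$. Symbol $i$ of row $(t_1,t_2)$ lies on \emph{diagonal} $t_1+i$. There are $T_1-K+1$ full diagonals, each with $KT_2$ symbols from distinct rows. On each full diagonal place a Reed--Solomon codeword over $\FF_{2^w}$ of dimension
\[
k_0=\big\lceil T_2Jm\big(r+1/(2s)\big)\big\rceil.
\]
This is possible because $k_0\le KT_2\le2^w$. Set the remaining symbols to zero. Finally, add independent uniform shared random symbols everywhere, obtained by measuring ebits. The number of message bits is
\[
(T_1-K+1)wk_0\ge(1-s^{-2})^3Jb\big(r+1/(2s)\big)\ge Jbr,
\]
and (a) holds by Step~1.

The receiver treats the diagonals in increasing order. He queries the row decoders, corrects errors and erasures with the Reed--Solomon code, and passes the corrected symbols back to them. He already knows the symbols on the other diagonals. Until his first mistake, the row decoders receive true symbols. We may therefore assume that they always do, and then the rows fail independently.

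By the Chernoff bound, no full diagonal meets more than $2\beta KT_2$ failed rows, except with probability $T_1e^{-\beta KT_2/3}\le2^{-n^{0.9}}$. In that case the number of correct symbols on each full diagonal exceeds the number of wrong ones by at least
\[
T_2Jm\big(r+1/s-s^{-2}-8\ell s^{-3}\big)\ge k_0.
\]
This is the condition for polynomial-time errors-and-erasures decoding to succeed.
\end{proof}

\subsection{Removing the IID assumption}

\begin{lemma}\label{lem:exclusion}
Let $0\le\Lambda,P\le1$ act on $J$ groups of $b$ systems of dimension $D$, and let both commute with all permutations within each group. Suppose that $\tr[\Lambda\sigma]\tr[P\sigma]\le\zeta$ for all states $\sigma=\bigotimes_j\sigma_j^{\otimes b}$. Then
\[
\Lambda+P\le1+(b+1)^{JD^2}\sqrt\zeta.
\]
\end{lemma}

\begin{proof}
Put $Z=\sqrt\Lambda\sqrt P$. The norm of $\Lambda+P$ equals that of $\left(\begin{smallmatrix}\Lambda&Z\\Z^\dagger&P\end{smallmatrix}\right)$, so it is at most $1+\|Z\|$. Adjoin a copy of every system, and let $S$ project onto the vectors that are symmetric within each group of pairs. The maximally mixed state on the top eigenspace of $Z^\dagger Z$ is invariant under the permutations, so its canonical purification lies in the range of $S$. Hence $\|Z\|=\|ZS\|=\|\sqrt\Lambda\,S\sqrt P\|$.

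Now $S$ is $\tr S\le(b+1)^{JD^2}$ times an average of pure states $\psi=\bigotimes_j\psi_j^{\otimes b}$. For each of these, $\|\sqrt\Lambda\ket\psi\!\bra\psi\sqrt P\|\le\sqrt\zeta$.
\end{proof}

Modify the code of Proposition~\ref{prop:iid} by permuting the inputs of each epoch with a shared uniformly random permutation, which the receiver undoes. (The users measure a maximally entangled state of dimension $b!$.)

By property (a), the joint state of the inputs of epoch $j$ and the receiver's halves of its ebits is an extension of $\rho_j^{\otimes b}$. It thus arises from $\phi_j^{\otimes b}$ by a channel on $A'^b$, and this channel can be postponed until the decoding. Running the code is therefore equivalent to sending halves of the $\phi_j^{\otimes b}$ and measuring all pairs $A'B$ at the end. Let $\Lambda$ be the measurement operator of a decoding error, averaged over the message and the shared randomness. It depends only on $\rho_1,\dots,\rho_J$, and it commutes with the permutations within each epoch.

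Consider next a different measurement, which samples every pair. It yields $\hat X_j$ and $\hat\omega_j$ in epoch $j$. Let $P$ be the measurement operator of the event
\begin{equation}\label{eq:event}
\frac1J\sum_jI(A':B)_{\hat\omega_j}\ge r+\frac2s\quad\text{and}\quad\max_j\|\tr_B\hat X_j-\phi_{j,A'}\|_1\le\eps.
\end{equation}
It commutes with the same permutations.

\begin{proposition}\label{prop:operator}
For all admissible $\rho_1,\dots,\rho_J$ we have $\Lambda\le1-P+2^{-n^{0.6}}$.
\end{proposition}

\begin{proof}
Since $(b+1)^{JD^2}\le2^{n^{0.02}}$, it suffices to verify the hypothesis of Lemma~\ref{lem:exclusion} with $\zeta=2^{-n^{0.7}}$. Let $\sigma=\bigotimes_j\sigma_j^{\otimes b}$ satisfy $\tr P\sigma>\zeta$. By \eqref{eq:azuma}, we have $\max_j\|\hat X_j-\sigma_j\|_1\le\eps$ except with probability $\zeta$. Some outcome therefore satisfies both this bound and~\eqref{eq:event}.

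As $\phi_{j,A'}\ge s^{-4}$, it follows that $\sigma_{j,A'}\le(1+\delta)\phi_{j,A'}$ with $\delta=2s^4\eps\le n^{-0.115}$. The state
\[
\omega_j=\frac{\sigma_j+\big((1+\delta)\phi_{j,A'}-\sigma_{j,A'}\big)\otimes\tau_B}{1+\delta}
\]
has marginal $\phi_{j,A'}$, so $\omega_j=\cN_j(\phi_j)$ for a channel $\cN_j$. It is within $2\delta+2\eps$ of $\hat\omega_j$. By continuity, the $\cN_j$ satisfy the hypothesis of Proposition~\ref{prop:iid}(b). Since $\sigma_j\le(1+\delta)\omega_j$, we conclude that $\tr\Lambda\sigma\le(1+\delta)^n2^{-n^{0.9}}\le\zeta$.
\end{proof}

\subsection{Achievability}

Take $J=1$, $b=n$ and $r=2R+1/s$, and use an admissible rounding $\tilde\rho$ of $\rho$, with purification $\phi$. The code carries at least $2\lceil nR\rceil$ bits, which we use for teleportation. By Proposition~\ref{prop:operator}, its error on $\cM$ is at most $2^{-n^{0.6}}$ plus the probability that \eqref{eq:event} fails in the state $\cM(\phi^{\otimes n})$.

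\begin{proof}[Proof of Theorem~\ref{thm:individual}]
The matrix $\tr_B\hat X$ involves only Pauli strings that act trivially on $B$. Its law is thus the same as in the product state $(\phi_{A'}\otimes\tau_B)^{\otimes n}$. By \eqref{eq:azuma}, the second condition in \eqref{eq:event} fails with probability at most $2^{-n^{0.7}}$. The first holds whenever $\frac12I(A':B)_{\hat\omega}\ge R+n^{-\gamma}$, because $n^{-\gamma}\ge4/s$.
\end{proof}

\begin{proof}[Proof of the direct part of Theorem~\ref{thm:main}]
We may sample each pair directly after its channel use. Condition on all earlier samples and on the history of the process. The memory is then in some state that is uncorrelated with the next copy of $\phi$. Hence the next pair is in the state $\cN_t(\phi)$ for some $\cN_t\in\mathcal C_t(h_t)$.

By \eqref{eq:promise}, the random channel $\overline\cN=\frac1n\sum_t\cN_t$ lies in $\Pi$. By \eqref{eq:azuma}, $\|\hat X-\overline\cN(\phi)\|_1\le\eps$ except with probability $2^{-n^{0.7}}$. This gives the second condition in~\eqref{eq:event}. It also gives the first, since by continuity
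\[
I(A':B)_{\hat\omega}\ge I(\rho,\overline\cN)-o(1/s)\ge2R+7/s.
\]
Choosing an optimal $\rho$ shows that every rate below \eqref{eq:plain} is achievable.
\end{proof}

\subsection{Converse}

Every $\cN^{\otimes n}$ with $\cN\in\Pi$ is a $\Pi$-process. For these alone, the capacity with an informed receiver equals~\eqref{eq:plain}, by~\cite[Theorems 1 and 2]{BGW}. This completes the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:memory}]
Let $\Pi_k=\{\mathcal T_k^{i,\mu}\}_{i,\mu}$. For fixed $i$ these channels form a convex set, so successive groups of $k$ uses form a $\Pi_k$-process. By Theorem~\ref{thm:main}, the capacity is at least $\sup_ka_k$.

Conversely, an entanglement-assisted code for $M$ messages with error $\delta$ on a channel $\cM$ satisfies $(1-\delta)\log M\le I(\bar\rho,\cM)+1$, where $\bar\rho$ is its average input~\cite{MW}. Since $\bar\rho$ does not depend on $i$ or $\mu$, the capacity is at most $\liminf_ka_k$.
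\end{proof}

\section{Feedback assistance}

Feedback does not raise the entanglement-assisted capacity of a known memoryless channel~\cite{Bowen}. Hence $\widetilde Q_{E,F}(\Pi)\le Q_{E,F}(\Pi)\le\inf_{\cN\in\Pi}Q_E(\cN)$, and it remains to construct the code.

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
\emph{The protocol.} Put $J=s^{14}$, $q=s^{-3}$, $b'=\lfloor n/J\rfloor$, $b=\lfloor(1-2q)b'\rfloor$ and $r=2R+1/s$. We use the permuted code with these parameters. It carries at least $Jbr\ge2\lceil nR\rceil$ bits.

Epoch $j$ occupies an interval of $b'$ channel uses. Shared randomness marks each use as a \emph{probe}, independently with probability $q$. At a probe the sender transmits her half of a shared maximally entangled state, and the receiver samples the resulting pair. The other uses carry the $b$ systems of the epoch in order. All uses left over carry a fixed state. If an interval has more than $b'-b$ probes, the unsent systems are dropped and we count an error. This \emph{overflow} has probability at most $Je^{-qb'/3}$.

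After interval $j$ the receiver forms $Y_j=(qb')^{-1}\sum X_t$, where the sum is over its probes, and then
\[
(1-s^{-4})\big(Y_j+(\tau_{A'}-\tr_BY_j)\otimes\tau_B\big)+s^{-4}\tau_{A'B}.
\]
If this matrix has an eigenvalue below $s^{-6}$, he replaces it by $\tau_{A'B}$. The result is the Choi state of a channel $\hat\cN_j$.

He applies projected online gradient ascent~\cite{Zinkevich} to the concave functions $f_j=I(\,\cdot\,,\hat\cN_j)$, on the set $\mathcal K$ of states with all eigenvalues at least $s^{-4}$. That is, $\xi_1=\tau_A$, and $\xi_{j+1}$ is the Hilbert--Schmidt projection of $\xi_j+\alpha\nabla f_j(\xi_j)$ onto $\mathcal K$, where $\alpha=s^{-12}$ and the gradient is traceless. Before interval $j$ he rounds $\xi_j$ to an admissible state $\rho_j$ and feeds its description back. This takes $\poly(s)\le\sqrt n$ bits in total.

\emph{The regret.} A step of length $s^{-4}$ against the gradient leads from $\xi_j$ to a state, where $f_j\ge0$. By concavity, $\|\nabla f_j(\xi_j)\|_2\le2s^4\log d_A\le s^5$. For every $\xi\in\mathcal K$ we thus have
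\[
\|\xi_{j+1}-\xi\|_2^2\le\|\xi_j-\xi\|_2^2-2\alpha\big(f_j(\xi)-f_j(\xi_j)\big)+\alpha^2s^{10}.
\]
Summing gives $\frac1J\sum_j(f_j(\xi)-f_j(\xi_j))\le2s^{-2}$. Computing each iterate only to precision $s^{-20}$ adds $O(s^{-8})$ to this bound. It takes time $\poly(s)$, because all states whose entropy enters $f_j$ have eigenvalues at least $1/\poly(s)$. By continuity,
\begin{equation}\label{eq:regret}
\frac1J\sum_jI(\rho_j,\hat\cN_j)\ge\max_\rho\frac1J\sum_jI(\rho,\hat\cN_j)-o(1/s)
\end{equation}
for every sequence of estimates.

\emph{The error.} Replace the inputs of each epoch by halves of $\phi_j^{\otimes b}$, as before. This remains valid because the feedback depends only on the probes. Condition on the positions and outcomes of the probes, with no overflow. They determine $\rho_1,\dots,\rho_J$ and leave the $Jb$ code pairs in some state. Proposition~\ref{prop:operator} applies to that state. Up to $2^{-n^{0.6}}$, the error is therefore at most the probability that there is an overflow or that \eqref{eq:event} fails when the code pairs are sampled.

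In this experiment we may again sample every pair at once. Let $\cN_t\in\mathcal C_t(h_t)$ be the channel determined by the memory, conditioned on all earlier marks, samples and outcomes of the process. Whether use $t$ is a probe is independent of these data. Let $\overline\cN_j$ be the average of the $\cN_t$ over interval $j$. Apply \eqref{eq:azuma} to the probes, and also, with sampling probability one, to the successive code positions. Except with probability $2^{-n^{0.6}}$, there is no overflow and the following hold for all $j$.
\begin{enumerate}
\item The matrix $Y_j$ is within $\eps$ of the Choi state of $\overline\cN_j$. Hence $\|\hat\cN_j-\overline\cN_j\|_\diamond=O(d_As^{-4})=O(s^{-3})$.
\item The matrix $\hat X_j$ is within $\eps$ of the average of $\cN_t(\phi_j)$ over the code positions. This average has marginal $\phi_{j,A'}$ and is within $O(q)$ of $\overline\cN_j(\phi_j)$.
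\end{enumerate}
The second condition in \eqref{eq:event} follows. For the first, continuity, \eqref{eq:regret} and convexity in the channel give
\[
\frac1J\sum_jI(A':B)_{\hat\omega_j}\ge\max_\rho I\Big(\rho,\frac1J\sum_j\overline\cN_j\Big)-o(1/s).
\]
The channel on the right is within $2J/n$ of $\frac1n\sum_t\cN_t\in\Pi$. The right side is thus at least $2R+7/s\ge r+2/s$. The total error is at most $2\cdot2^{-n^{0.6}}\le2^{-\sqrt n}$.
\end{proof}

\section{Conclusion}

For finite-dimensional inputs and outputs, the entanglement-assisted compound capacities with and without feedback are unchanged when only the time average of the noise is constrained. Efficient codes attain them against adaptive adversaries with quantum memory.

Several questions remain. Our exponent $\gamma$ is very small and the polynomials have high degree, so the codes are not practical, and the best gap to capacity in Theorem~\ref{thm:feedback} is unknown. The codes use $O(n\log n)$ ebits, and we have not studied the trade-off with limited entanglement. We have also not treated an informed sender, for whom the adversarial model admits several different definitions.

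\appendix[Proofs of technical lemmas]

\subsection{Polarization}

We use the pattern of~\cite{BGNRS}: variance in the middle, contraction at the ends, and a second stage that reduces the error.

\begin{proof}[Proof of Lemma~\ref{lem:polar}]
By the chain rule, $\chi(W)$ is the sum of the Holevo informations of $\ell$ binary channels, in each of which the earlier bits of the letter belong to the output. It therefore suffices to treat a binary channel $W=(\rho_0,\rho_1)$, with constants that do not depend on the dimension. Its bit channels arise from $\log m$ successive transformations
\[
W^-(u)=\frac12\sum_v\rho_{u+v}\otimes\rho_v,\qquad W^+(v)=\frac12\sum_u\ket u\!\bra u\otimes\rho_{u+v}\otimes\rho_v.
\]
Let $W_h$ result from $h$ uniformly random signs. Put $Z=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1$ and $Y=\frac12\|\rho_0-\rho_1\|_1$. By~\cite{WG}, $\chi(W_h)$ is a martingale, and
\[
Z^+=Z^2,\qquad Z^-\le2Z,\qquad1-\log(1+Z)\le\chi\le\sqrt{1-Z^2}.
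\]
The definitions give $Y^-=Y^2$ and $Y^+\le2Y$, and the Fuchs--van de Graaf inequalities give $1-Z\le Y\le\sqrt{1-Z^2}$. So $f=\sqrt{\min\{Y,Z\}}$ satisfies
\[
\EE f(W_1)\le\tfrac12(\sqrt2+f)f,\qquad\chi(1-\chi)\le2f.
\]

If $f\le1/6$, then $\EE f(W_1)\le4f/5$. If $f>1/6$, then $\chi$ and $Z$ are at most $z=\sqrt{1-36^{-2}}$. Fix $h_0$ with $1-2z^{2^{h_0}}\ge(1+z)/2$. Then $h_0$ plus signs raise $\chi$ by at least $(1-z)/2$, so $\chi(W_{h_0})$ has variance at least $v_0=2^{-h_0}(1-z)^2/4$.

The expectation of $\chi(1-\chi)$ decreases by exactly the variance of $\chi$. Consider $\Xi=f+2\chi(1-\chi)/v_0\le(1+4/v_0)f$. Its expectation drops by at least $f/5$, in one step in the first case and in $h_0$ steps in the second. This is a contraction by a fixed factor $\lambda<1$. As $\EE\,\Xi(W_1)\le2\Xi$ always, induction gives $\EE\,\Xi(W_h)\le C\lambda^{h/h_0}\Xi(W)$ for a constant $C$. Hence $\EE f(W_h)=O(2^{-2ah})$ for some $a\in(0,1]$.

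By Markov's inequality, except with probability $O(2^{-ah})$, the channel $W_h$ has $Z\le2^{-2ah}$ or $\chi\le\sqrt{2Y}\le2^{1-ah}$. Since $\EE\chi(W_h)=\chi(W)$, the first alternative has probability at least $\chi(W)-O(2^{-ah})$.

Write $\log m=h+h'$ with $h'=\lfloor\frac a2\log m\rfloor\le ah$. During the last $h'$ steps, consider $-\log Z$ minus the number of remaining steps. In the first alternative it starts at $ah\ge1$ or more. It never decreases, and it at least doubles at each plus sign. Except with probability $e^{-h'/8}$ there are at least $h'/4$ plus signs. The optimal error is then $(1-Y)/2\le Z\le2^{-2^{h'/4}}$.
\end{proof}

\subsection{Evaluation of operator formulas}

From now on, ``polynomial'' refers to the parameters of Lemma~\ref{lem:test}. An operator is \emph{accessible} if, to any inverse polynomial accuracy, a block encoding of it with polynomial normalization can be constructed in polynomial time. We use the following results of~\cite{GSLW}, nested only a bounded number of times.

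Explicit matrices of polynomial size and norm are accessible, also after tensoring with identities and permuting qubits. So are diagonal contractions with efficiently computable entries. Accessibility is preserved by adjoints, by products of two operators, by sums and block matrices of polynomially many operators, and by inverses of polynomial norm. For accessible $T\ge0$ one can implement, up to inverse polynomial error, a measurement that is a function of $T$, accepts eigenvalues at least $2/3$ and rejects eigenvalues at most $1/3$.

Deeper nesting is handled by linearizing formulas, as in algebraic complexity~\cite{Valiant}. Transducers~\cite{BJY} serve a similar purpose.

\begin{lemma}\label{lem:formula}
Consider a formula of logarithmic depth with accessible leaves, built from binary sums and products, inverses, adjoints, and tensor products with identities on polynomially many qubits. If the value of every subformula has norm at most a constant, then the value of the formula is accessible.
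\end{lemma}

\begin{proof}
Push the adjoints and identity factors down to the leaves. Give every node, of value $X$, two unknown vectors $a$ and $b$, meant to satisfy $b=Xa$. With subscripts for the children, impose
\[
\begin{array}{ll}
\text{leaf:}&b=Xa,\\
X_1+X_2:&a_1=a,\quad a_2=a,\quad b=b_1+b_2,\\
X_1X_2:&a_2=a,\quad a_1=b_2,\quad b=b_1,\\
X_1^{-1}:&b_1=a,\quad b=a_1,
\end{array}
\]
together with $a=v$ at the root. This is a square linear system whose matrix $\mathbb A$ is accessible.

Suppose that $v=0$ and that every equation holds up to a residual of norm at most one. At each node, $\|b-Xa\|$ is at most a constant times one plus the same quantities at its children. All these errors are thus bounded by some $e=2^{O(\mathrm{depth})}$. Going down from the root, the $a$-vector of a child has norm $O(\|a\|+e+1)$. For an inverse, both steps use $a_1=X\big(b_1-(b_1-X_1a_1)\big)$. Hence all unknowns have norm $2^{O(\mathrm{depth})}$.

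It follows that $\mathbb A^{-1}$ exists and has polynomial norm. The value of the formula is its block that maps $v$ to the $b$-vector of the root.
\end{proof}

\subsection{Rescaling}

The states to be distinguished have exponentially small eigenvalues. We keep the formulas bounded by storing an exponent in a separate register.

Let $L$ be Hermitian with integer eigenvalues $k$ and spectral projectors $P_k$. Put $\langle j\rangle=1+|j|$, so that $\sum_j\langle j\rangle^{-2}<4$, and define
\[
M^{(j)}=\sum_kP_{k+j}MP_k,\qquad\partial M=\sum_j\langle j\rangle M^{(j)}\otimes\ket j.
\]
A \emph{frame} for a pair of states $(\rho_0,\rho_1)$ is an isometry $V$, together with such an $L$ on its target space, for which
\[
G_x:=\partial(\hat\rho_x2^L),\qquad\hat\rho_x:=V\rho_xV^\dagger,
\]
satisfy $\|G_x\|\le1$. Its \emph{weight} is $\Psi=\tr V^\dagger2^{-L}V$.

\begin{lemma}\label{lem:frame}
(a) Let $(V,L)$ and $(V',L')$ be frames for $(\rho_x)$ and $(\rho'_y)$. Then $(V\otimes V',L+L'-2)$ is a frame of weight $4\Psi\Psi'$ for any two convex combinations of the states $\rho_x\otimes\rho'_y$.

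(b) By adding one qubit, a frame of weight $\Psi$ can be turned into a frame of weight at most $\max\{\Psi/2,\Psi_*\}$ for the same pair, where $\Psi_*$ is an absolute constant.

In both cases the new $V,G_0,G_1$ are given by formulas of constant size in the old ones, and all subformulas have norm at most a constant.
\end{lemma}

\begin{proof}
(a) Define $\Gamma\ket j\ket{j'}=\frac{\langle j+j'\rangle}{\langle j\rangle\langle j'\rangle}\ket{j+j'}$. The coefficient is at most $\langle j\rangle^{-1}+\langle j'\rangle^{-1}$ and $\Gamma\Gamma^\dagger$ is diagonal, so $\|\Gamma\|\le4$. The operator that belongs to $\rho_x\otimes\rho'_y$ is $\frac14\Gamma(G_x\otimes G'_y)$. Now take convex combinations.

(b) The operator $X=G_0^\dagger G_0+G_1^\dagger G_1$ commutes with $L$. Put $S_1=(1+i2^{14}X)^{-1}$ and $S_0=1-S_1$. With $y=2^7\sqrt X$ we have $S_1^\dagger S_1=(1+y^4)^{-1}$ and $S_0^\dagger S_0=1-S_1^\dagger S_1\le y$. Define the isometry and exponent
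\[
\tilde V=\sum_{a\in\{0,1\}}S_aV\otimes\ket a,\qquad\tilde L=L+7\ket1\!\bra1-5.
\]
Let $\Theta_t\ket j=\frac{\langle j+t\rangle}{\langle j\rangle}\ket{j+t}$, which has norm at most $1+|t|$. Then
\[
\tilde G_x=2^{-5}\sum_{a,b\in\{0,1\}}2^{7b}\,(S_a\otimes\Theta_{7(a-b)})\,G_xS_b^\dagger\otimes\ket a\!\bra b.
\]
Since $\|2^7G_xS_1^\dagger\|^2\le\|y^2(1+y^4)^{-1}\|\le1$, we get $\|\tilde G_x\|\le18/32$. So this is a frame. Its weight is
\[
\tilde\Psi=2^5\tr\big[VV^\dagger2^{-L}(S_0^\dagger S_0+2^{-7}S_1^\dagger S_1)\big]\le\Psi/4+2^{12}\tr\big[VV^\dagger2^{-L}\sqrt X\big].
\]
We have $2^{-L}\sqrt X=|F|$ for $F=\sum_x\partial\hat\rho_x\otimes\ket x$. Since $|F|$ commutes with $L$, we may replace $VV^\dagger$ in the last trace by $Q=\sum_kP_kVV^\dagger P_k$. That trace is therefore at most
\[
\|FQ\|_1\le\sum_{x,j}\langle j\rangle c_{x,j},\qquad c_{x,j}=\sum_k\|P_{k+j}\hat\rho_xP_kV\|_1.
\]

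We bound $c_{x,j}$ in two ways. Its $k$th term is at most $(\tr[P_{k+j}\hat\rho_x]\tr[P_k\hat\rho_x])^{1/2}$, so $c_{x,j}\le1$. For the second bound put $\psi_k=2^{-k}\|P_kV\|_2^2$, so that $\sum_k\psi_k=\Psi$. The frame condition gives $\|\hat\rho_xP_k\|\le2^{-k}$. For $j\le0$, the $k$th term is at most
\[
\|P_{k+j}V\|_2\,\|V^\dagger\hat\rho_xP_k\|\,\|P_kV\|_2\le2^{j/2}\sqrt{\psi_{k+j}\psi_k}.
\]
For $j>0$, it is at most $\|P_{k+j}\hat\rho_xV\|\,\|V^\dagger P_kV\|_1\le2^{-j}\psi_k$. Thus $c_{x,j}\le2^{-|j|/2}\Psi$.

The geometric mean of the two bounds is $2^{-|j|/4}\sqrt\Psi$. Hence $\tilde\Psi\le\Psi/4+C\sqrt\Psi$ for a constant $C$, and we take $\Psi_*=16C^2$.
\end{proof}

\subsection{The measurement}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Fix the earlier bits, and let $\rho_x$ be the output of the block given $u_i=x$. By the recursion for Ar\i kan's transform, this pair is built along a binary tree of depth $\log m$. The leaves are explicit pairs of dimension $d$. Each inner node combines its two children into either $\frac12\sum_v\rho'_{x+v}\otimes\rho''_v$ or $\rho'_{u+x}\otimes\rho''_x$, where the bit $u$ is known.

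Start each leaf with the frame $V=1$, $L=0$, of weight $d$, and apply Lemma~\ref{lem:frame}(b) $\log d$ times. At each inner node apply part (a) once and part (b) a constant number of times, to restore $\Psi\le\Psi_*$. The resulting formulas have depth $O(\log(md))$. Every $L$ is an explicit affine function of the added qubits and has polynomial norm. The registers $\ket j$ can thus be truncated to polynomial dimension without changing any value. By Lemma~\ref{lem:formula}, the operators $V,G_0,G_1$ at the root are accessible.

The operators $C_x=2^{L/2}\hat\rho_x2^{L/2}$ are accessible as well. Indeed, $C_x^{(j)}=2^{j/2}(\hat\rho_x2^L)^{(j)}$ and $C_x$ is Hermitian. So $C_x=F_x+F_x^\dagger$ with
\[
F_x=\Big(\tfrac12\bra0+\sum_{j<0}2^{j/2}\langle j\rangle^{-1}\bra j\Big)G_x.
\]

We use a regularized form of Personick's least-squares estimator~\cite{Personick}. Let $\kappa\le1$ be a small constant multiple of $\eta$, put $\sigma=\hat\rho_0+\hat\rho_1+\kappa2^{-L}$, and define
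\[
T=\frac1\pi\int_{\mathbb R}H(t)\frac{dt}{|t|},\qquad H(t)=|t|(\sigma+it)^{-1}\hat\rho_0(\sigma-it)^{-1}.
\]
In an eigenbasis of $\sigma$ one checks that $\sigma T+T\sigma=2\hat\rho_0$. Hence $T\ge0$ minimizes the convex function
\[
\tr\hat\rho_0(1-T)^2+\tr\hat\rho_1T^2+\kappa\tr2^{-L}T^2
\]
over Hermitian operators. Let $P$ be the optimal projector for distinguishing $\rho_0$ from $\rho_1$, with error probability $e$. At $VPV^\dagger$ the function is at most $2e+\kappa\Psi_*$.

Put $T'=V^\dagger TV$. Since $(V^\dagger MV)^2\le V^\dagger M^2V$ for Hermitian $M$,
\[
\tr\rho_0(1-T')^2+\tr\rho_1T'^2\le2e+\kappa\Psi_*.
\]
Guess $0$ on eigenvalues of $T'$ at least $2/3$, and $1$ on eigenvalues at most $1/3$. Whatever happens in between, the error is at most $9e+\frac92\kappa\Psi_*$. Averaging over the earlier bits gives the claimed bound, with room for implementation errors.

It remains to show that $T$ is accessible. Define the diagonal contractions $K_t=(1+|t|2^L)^{-1/2}$ and $K'_t=(1-K_t^2)^{1/2}$, and put
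\[
A_t=K_t(C_0+C_1+\kappa)K_t+i\operatorname{sgn}(t)K_t'^2.
\]
Then $\sigma+it=(2^{-L}+|t|)^{1/2}A_t(2^{-L}+|t|)^{1/2}$, and so
\[
H(t)=K'_tA_t^{-1}K_tC_0K_t(A_t^{-1})^\dagger K'_t.
\]
Every unit vector $v$ satisfies $|\langle v,A_tv\rangle|\ge\max\{\kappa\|K_tv\|^2,\|K'_tv\|^2\}\ge\kappa/2$. Thus $\|A_t^{-1}\|\le2/\kappa$, and $H(t)$ is accessible.

Finally, $0\le H(t)\le|t|\sigma(\sigma^2+t^2)^{-1}$, and the spectrum of $\sigma$ lies in $[\kappa2^{-\|L\|},2+2^{\|L\|}]$. The integral can therefore be restricted to a range of $\log|t|$ of polynomial length. On that range $\|t\,dH/dt\|\le3\|H\|\le3/2$. A Riemann sum in $\log|t|$ with polynomially many terms approximates $T$ to any inverse polynomial accuracy.
\end{proof}

\end{document}
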